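# WHERE THE LASSO ENTERING ORDER BREAKS DOWN UNDER A GAUSSIAN DESIGN

Claude

*Autonomous unpublished manuscript*

**Abstract:** Nested model confidence sets treat the lasso path as an increasing sequence of models. We determine how long this description remains correct for an $n\times p$ design with independent standard Gaussian entries and Gaussian noise. We assume that $p\log n/n\to\infty$, that the number $q$ of nonzero coefficients satisfies $q^2+(q+1)\log p\le n^{1-\eta}$ for some $\eta>0$, and that the signal-to-noise ratio is at most polynomial in $n$. The first covariate then leaves the model at size $\{1+o_{\rm P}(1)\}n/(2\log n)$, with Gumbel fluctuations. On the same scale, the numbers of covariates that change status exactly $2,3,\dots$ times are asymptotically independent Poisson variables with explicit means. Neither limit depends on $p$ or on the coefficients.

*Key words and phrases:* Entering order, integrated Brownian motion, Kac–Rice formula, lasso path, least angle regression, nested MCS.

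## 1. Introduction

The order in which covariates enter the lasso path is often used to rank them. Li and Jiang (2024) construct a nested model confidence set (NMCS) by cutting this entering order (EO) at two places. The ranking describes the path as long as every lasso model is an initial segment of the EO, and this fails once a covariate leaves. Li and Jiang point out that a covariate can leave and return several times. They regard such cases as rare, ascribe them mainly to strong correlation, and modify the definition of the EO to accommodate them. Their remark suggests a question. If the covariates are independent, how far down the EO can one go before a covariate leaves, and how often do covariates come back?

Efron et al. (2004) showed that the lasso agrees with least angle regression (LAR) until the first departure, and that a positive cone condition on the design excludes departures. Donoho and Tsaig (2008) gave a coherence condition under which a noiseless $q$-sparse problem is solved in $q$ steps. For Gaussian designs they reported an empirical threshold near $q=n/(2\log p)$. The closest result that we know is Theorem 3 of Su (2018): under a Gaussian design, for any response, with high probability nothing leaves during the first $\min(c\sqrt{n/\log p},p)$ steps. It gives no upper bound on the time of the first departure. The total number of steps has been studied in the worst case by Mairal and Yu (2012), and under random perturbations by Li and Singer (2018) and Sharma (2026).

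We answer the question for the sparse Gaussian linear model, under assumptions A1–A3 below. The first departure occurs at size about $n/(2\log n)$, and we obtain its limit law. The logarithm is that of $n$ even when $p$ grows like $\exp(n^c)$. We also obtain the limit law of the repeated departures and returns. Thus, repeated departures need no population correlation. They begin at the same scale as the first departure.

The proofs use several existing ideas. Deleting one column and counting the crossings of the resulting Gaussian process appears in Sharma (2026, Appendix J.3). Densities derived from the lasso optimality conditions appear in Zhou (2014) and Taylor, Loftus and Tibshirani (2016). Our Lemma S3 is a finite-sample counterpart of the soft-thresholding description of Bayati and Montanari (2012). The limit is an instance of Poisson clumping (Aldous (1989)), and its constants come from the work of McKean (1963) and Lachal (1997) on integrated Brownian motion.

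In Section 2, we define the quantities of interest and reparametrize the path. The results are stated in Section 3, and their scope is discussed in Section 4. All proofs are in the Supplementary Material, which follows Section 4.

## 2. Methods

### 2.1. Switches and the first departure

Consider the model
$$y=X\beta+\sigma\varepsilon, \tag{2.1}$$
where $X$ has columns $x_1,\dots,x_p\in\mathbb R^n$ and $\beta$ has support $S$ of size $q$. We write $|\cdot|$ for the Euclidean norm or the size of a set. The lasso solution $b$ minimizes
$$\tfrac12|y-Xb|^2+\lambda|b|_1. \tag{2.2}$$
For Gaussian $X$, it is almost surely unique, continuous and piecewise linear in $\lambda$ (Efron et al. (2004); Tibshirani (2013)). We follow it as $\lambda$ decreases.

A *switch* is an entry to or a departure from the active set. A covariate with two switches has entered and left, one with three has returned, and so on. The EO lists the covariates by first entry. Let $K$ be the model size just before the first departure, with $K=\infty$ if there is none.

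### 2.2. A clock for the path

Put
$$R=|y-Xb|,\qquad e=(y-Xb)/R,\qquad \alpha=\lambda/R .$$
Thus $\alpha$ is the penalty of the square-root lasso (Belloni, Chernozhukov and Wang (2011)). On a segment with active set $C$ and signs $s$,
$$\alpha^{-2}=|P_C^\perp y|^2/\lambda^2+s'(X_C'X_C)^{-1}s,$$
where $P_C^\perp$ projects orthogonally to the columns of $X_C$. Hence $\alpha$ decreases along the path, strictly so while $|C|<n$, and we use it as the clock. Define
$$W=(I-ee')X,\qquad d_C=(W_C'W_C)^{-1}s,\qquad w_C=W_Cd_C,\qquad Q_C=|w_C|^2=s'd_C. \tag{2.3}$$
The derivative of $e$ in $\alpha$ lies in ${\rm span}(e,X_C)$, is orthogonal to $e$, and is mapped to $s$ by $X_C'$. It therefore equals $w_C$. We write $w(\alpha)$, $Q(\alpha)$ and $k(\alpha)=|C|$ for the values along the path.

Let $\phi$ and $\bar\Phi$ be the standard normal density and upper tail. Set $L=\log n$ and
$$m(\alpha)=2p\bar\Phi(\alpha),\qquad \bar Q(\alpha)=\frac{m(\alpha)}{n-m(\alpha)} .$$

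### 2.3. Why $p$ drops out

This subsection is only an explanation. A covariate $j\notin S$ is active when $|x_j'e|>\alpha$, with $e$ computed without it. The process $x_j'e(\alpha)$ then has an $N(0,1)$ value and an independent $N(0,Q)$ slope. A covariate at the boundary can leave only if this slope exceeds one. At model size $k$, we have $Q\approx k/n$, and about $k$ covariates have reached the boundary, whatever $p$ is. Departures should therefore start when $k\exp\{-n/(2k)\}$ is roughly one. Near that size, the slope behaves like a Brownian motion, and so a departing covariate can turn around again.

## 3. Theoretical Properties

All limits are as $n\to\infty$, and $p$, $\beta$ and $\sigma$ may depend on $n$. We make the following assumptions.

A1. The entries of $X$ and $\varepsilon$ are independent $N(0,1)$ variables, $\beta$ is nonrandom, and $\sigma>0$.

A2. For a fixed $\eta>0$, we have $q^2+(q+1)\log p\le n^{1-\eta}$ and $|\beta|\le\sigma n^{1/\eta}$.

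A3. $p\log n/n\to\infty$.

No lower bound on the nonzero coefficients is required, and $\beta=0$ is allowed. Assumption A3 makes $p$ large compared with the model sizes of interest. Let $\alpha_+=\sqrt{q+1}+2\sqrt{\log p}$, and define $\alpha_-$ by $m(\alpha_-)=n/L$.

**Proposition 1 (Size and speed of the path).** *Under A1–A3, with probability tending to one, no departure occurs while $\alpha\ge\alpha_+$, the path reaches $\alpha_-$, and, uniformly for $\alpha_-\le\alpha\le\alpha_+$,*
$$|k(\alpha)-m(\alpha)|\le2n^{2/3},\qquad Q(\alpha)=\bar Q(\alpha)+o(L^{-2}).$$

### 3.1. Covariates that leave and return

For real $\tau$ and integers $\ell\ge2$, define
$$k_n(\tau)=\frac{n}{2\log n-7\log\log n+1-\log(64\pi)-2\tau}, \tag{3.1}$$
$$\mu_\ell=\frac{12\sqrt3}{\pi^2}\int_0^\infty\frac{x\sinh 3x}{(2\cosh 2x)^\ell}\,dx. \tag{3.2}$$

**Theorem 1.** *Assume A1–A3, fix $\tau$, and stop the path when the model size first exceeds $k_n(\tau)$. The numbers of covariates with exactly $\ell$ switches, for $\ell=2,3,\dots$, converge jointly in distribution to independent Poisson variables with means $(\mu_\ell-\mu_{\ell+1})e^\tau$. For each $\ell\ge2$, the number with at least $\ell$ switches is asymptotically Poisson with mean $\mu_\ell e^\tau$.*

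The first three constants are
$$\mu_2=\frac{9\sqrt6}{32}+\frac{3\sqrt6}{8\pi}\approx0.9813,\qquad \mu_3=\frac{9\sqrt6}{32\pi}-\frac{15\sqrt6}{256}\approx0.0758,\qquad \mu_4\approx0.0167 .$$
In terms of these limiting means, about 7.7% of the covariates that have left have already returned, and about 1.7% have left twice.

### 3.2. The first departure

**Theorem 2.** *Under A1–A3, ${\rm P}\{K>k_n(\tau)\}\to\exp(-\mu_2e^\tau)$ for every $\tau$. Equivalently,*
$$\frac nK-2\log n+7\log\log n\ \xrightarrow{\ d\ }\ 2G+1+\log\frac{\mu_2^2}{64\pi},$$
*where ${\rm P}(G\le x)=\exp(-e^{-x})$.*

**Corollary 1.** *Assume A1–A3, and fix $0<\epsilon<1$ and $\ell\ge2$. The following hold with probability tending to one.*

*(i) Until the size reaches $(1-\epsilon)n/(2\log n)$, the lasso and LAR agree, and the successive lasso models are the initial segments of the EO. In particular, both bounds of an NMCS are lasso models whenever the upper bound has at most this size.*

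*(ii) Before the size exceeds $(1+\epsilon)n/(2\log n)$, the path visits a model that is not an initial segment of the EO, and some covariate switches at least $\ell$ times.*

## 4. Conclusion

Under A1–A3, the entering order describes the lasso path exactly up to about $n/(2\log n)$ covariates, and no further. Adding irrelevant candidates, within the range of A2 and A3, changes neither this size nor the limit law around it.

The results concern independent, unstandardized Gaussian columns. They do not cover correlated or screened designs, or bootstrap samples whose coefficient vector depends on $X$. They are also purely asymptotic. The expansion (3.1) is in logarithms of $n$, and it should not be used as a numerical approximation when $n$ is in the hundreds.

## Supplementary Material

### S1. Preliminaries

By scaling, take $\sigma=1$. A quantity is *negligible* if it is $O(n^{-c})$ for every $c$. Let $\mathcal I=[\alpha_-,\alpha_+]$. Assumptions A2 and A3 give
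$$\alpha_-\to\infty,\qquad (q+1)(\alpha_++L^2)^2=O(n^{1-\eta'})\quad\text{for some }\eta'>0. \tag{S.1}$$

Only models of size at most $n/2+1$ will matter. Among these, switches almost surely occur one at a time. Indeed, a double tie would solve $X_{A\cup\{i,j\}}'(y-X_Ab_A)=\lambda s$. This system has one more equation than unknowns, and $X_{A\cup\{i,j\}}'y$ has a density given $X$.

Since $X_C'X_C=W_C'W_C+\alpha^2ss'$, we have
$$Q_C^{-1}=\{s'(X_C'X_C)^{-1}s\}^{-1}-\alpha^2,\qquad d_C=(1+\alpha^2Q_C)(X_C'X_C)^{-1}s. \tag{S.2}$$
Thus $Q_C$ and each coordinate of $d_C$ are monotone along a segment.

At a knot, let $A$ be the support of $b$, let $j$ be the switching covariate, and write $x_j'e=\alpha s_j$. Put $\zeta=s_jx_j'w_A$. Then
$$1-\zeta=(1+\alpha^2Q_A)\{1-s_jx_j'X_A(X_A'X_A)^{-1}s_A\},$$
which is almost surely nonzero. On the adjacent segment with active set $A$, the function $s_jx_j'e-\alpha$ is nonpositive, and its derivative at the knot is $\zeta-1$. Hence the knot is a departure exactly when $\zeta>1$.

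**Lemma S1.** *With probability tending to one, $\max_j|x_j|\le2\sqrt n$, and, for $\alpha\ge\alpha_+$, the active set lies in $S$ and no departure occurs.*

*Proof.* The first claim follows from $\log p=o(n)$. The residual of the lasso on $X_S$ alone lies in ${\rm span}(y,X_S)$. The projection of each $x_j$, $j\notin S$, on this space has norm less than $\alpha_+$, except with probability $p^{-2}$. If this holds for all such $j$, the restricted and full paths agree for $\alpha\ge\alpha_+$. Also, $\|X_S'X_S/n-I\|=O_{\rm P}(\sqrt{q/n})$. Therefore
$$|n(X_C'X_C)^{-1}s-s|=O_{\rm P}(q/\sqrt n)=o_{\rm P}(1),$$
uniformly over $C\subset S$ and $s$. Every active coefficient then moves away from zero. ∎

For a set $J$, let $e^{(J)}(\alpha)$ be the maximizer of smallest norm of $y'z$, subject to $|z|\le1$ and $|x_i'z|\le\alpha$ for $i\notin J$. It is a function of $y$ and the columns outside $J$. Write $e^{(j)}$ when $J=\{j\}$.

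**Lemma S2.** *At any point of the path, $|e^{(J)}-e|\le2|X_Jb_J|/R$. Covariate $j$ is active if $|x_j'e^{(j)}|>\alpha$, and inactive if $|x_j'e^{(j)}|<\alpha$.*

*Proof.* Let $z=e^{(J)}$. The vector $e$ is feasible, $y=Re+Xb$, and $b_ix_i'(z-e)\le0$ for $i\notin J$. Hence
$$0\le y'(z-e)\le-\tfrac12R|z-e|^2+(X_Jb_J)'(z-e),$$
which gives the bound. Now take $J=\{j\}$. If $|x_j'z|>\alpha$, then $z\ne e$, so $b_j\ne0$. If $|x_j'z|<\alpha$, the last term is nonpositive, so $z=e$ and $b_j=0$. ∎

### S2. An exact law for states and knots

A *state* at level $\alpha$ is a point of the path that is not a knot. We count only states and knots for which the support $A$ of $b$ has size $k\le n/2$. There is at most one such point at each level. Put
$$g=\beta-b,\qquad v=X'e,\qquad a_C=1+|g_{C^c}|^2,\qquad a=1+|g|^2,\qquad \Sigma=I-gg'/a .$$
Attach to each state or knot an auxiliary variable $t$, distributed as $\chi_{n+1}/\sqrt a$, and set
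$$Z=v-tg,\qquad u=tR,\qquad \xi=t-\{u+(Z-v)'v\}/t .$$
By the optimality conditions, $v$ is $t\beta+Z$ truncated coordinatewise to $[-\alpha,\alpha]$, and $tb=t\beta+Z-v$. Thus $(\alpha,Z,\xi,t)$ determines $A$, $b$, $v$ and
$$u=t^2-t\xi-(Z-v)'v. \tag{S.3}$$

Express $W$ in an orthonormal basis of $e^\perp$. Let ${\rm P}_0$ be the law under which its $n-1$ rows are independent $N(0,\Sigma)$ vectors. Let
$$\varpi=\frac{\det(W_A'W_A)}{{\rm E}_0\det(W_A'W_A)},\qquad f_k(u)=\frac{u^{n-k-1}e^{-u}}{(n-k-1)!}1_{(u>0)} .$$

**Lemma S3.** *(i) For fixed $\alpha$, the state has the sub-probability law*
$$2t\,a_Af_k(u)\,1_{(k\le n/2)}\,\phi(\xi)\prod_{i=1}^p\phi(Z_i)\;dZ\,d\xi\,dt\;\varpi\,{\rm P}_0(dW). \tag{S.4}$$

*(ii) The mean measure of the knots with index $j$ and sign $s_j$ is obtained from (S.4) by setting $Z_j=s_j\alpha-t\beta_j$, replacing $dZ_j$ by $d\alpha$, and multiplying by $|1-\zeta|$.*

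*Proof.* Fix $b$. The residual $\varepsilon+Xg$ is $N(0,aI)$. Given the residual, $v\sim N(Rg/a,\Sigma)$, and $W$ is independent of $v$ with law ${\rm P}_0$. Since $\Sigma^{-1}=I+gg'$ and $\det\Sigma=1/a$, the density of $(R,v)$ is
$$\kappa_nR^{n-1}a^{-(n-1)/2}(2\pi)^{-p/2}\exp\left[-\tfrac12\{|v|^2+(R-g'v)^2\}\right],$$
where $\kappa_n$ is the normalizing constant of the $\chi_n$ density.

Fix $A$ and the signs. For (i), the equations are $X_A'e=\alpha s_A$ in the unknown $b_A$, and the absolute Jacobian is $R^{-k}\det(W_A'W_A)$. For (ii), we add the equation $x_j'e=\alpha s_j$ and the unknown $\alpha$. By the Schur complement formula, this multiplies the Jacobian by $|1-\zeta|$.

For each value of the unknowns, the equations define a submersion in $(X,\varepsilon)$ wherever the residual is nonzero. The Kac–Rice formula therefore holds with any nonnegative measurable weight. It is the area formula for the projection of the manifold of pairs (data, solution) onto the data.

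We have
$${\rm E}_0\det(W_A'W_A)=\frac{(n-1)!}{(n-k-1)!}\,\frac{a_A}{a}.$$
Multiply by the density $\kappa_{n+1}a^{(n+1)/2}t^ne^{-at^2/2}$ of $t$. The powers of $a$ cancel, and the duplication formula gives $\kappa_n\kappa_{n+1}(n-1)!=\sqrt{2/\pi}$. Changing from $(b_A,v_{A^c},R)$ to $(Z,u)$ cancels the powers of $t$. Moreover,
$$at^2+|v|^2+(R-g'v)^2=|Z|^2+\xi^2+2u .$$
Finally, (S.3) gives $|\partial u/\partial\xi|=t$. ∎

We record some standard Gaussian and Wishart facts. We have $\Sigma_{CC}^{-1}=I+g_Cg_C'/a_C$. Hence, under ${\rm P}_0$ and for $i\notin C$,
$$Q_C\overset d=\frac{|C|+(s_C'g_C)^2/a_C}{\chi^2_{n-|C|}},\qquad W_i'w_C\mid W_C\sim N\!\left(-\frac{g_i\,s_C'g_C}{a_C},\ \Big(1-\frac{g_i^2}{a_C}\Big)Q_C\right). \tag{S.5}$$
The $i$th coordinate of $d_{C\cup\{i\}}$ is $s_i-W_i'w_C$ divided by the squared distance from $W_i$ to the span of $W_C$. That squared distance is distributed as $(1-g_i^2/a_C)\chi^2_{n-1-|C|}$. For $k\le n/2$,
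$${\rm E}_0\varpi^2=\frac{n(n+1)}{(n-k)(n-k+1)}\le4,\qquad ({\rm E}_0|1-\zeta|^4)^{1/4}=O(1+|g_A|_1). \tag{S.6}$$

### S3. Proof of Proposition 1

Call a state or knot with $\alpha\in\mathcal I$ *typical* if the following hold.

(T1) $|\xi|\le L$, and $|Z_i|\le L$ for $i\in S$.

(T2) Among $i\notin S$, the number with $|Z_i|>\alpha$ is within $n^{2/3}$ of $m(\alpha)$. Their excesses $|Z_i|-\alpha$ are at most $L^2/\alpha$, and sum to at most $2n/(L\alpha)$.

(T3) $|u-(n-k)|\le n^{2/3}$.

*Step 1: the expected number of atypical knots is negligible.* For fixed $j$ and $\alpha$, let
$$\Lambda=n+|\xi|+\sum_{i\in S\setminus\{j\}}|Z_i|+\sum_{i\notin S}(|Z_i|-\alpha)_+ .$$
This does not depend on $t$. For independent standard normal $\xi$ and $Z_{-j}$, each moment of $\Lambda$ is polynomial in $n$.

We have $t\sum_{i\ne j}|g_i|\le\Lambda$, $|g_j|\le|\beta|$ and $a_A\le1+|\beta|^2$. By A2 and (S.6), for a constant $c$,
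$$2t\,a_Af_k(u)\,{\rm E}_0(\varpi|1-\zeta|)\le n^c(t+\Lambda)f_k(u).$$
By (S.3), there is a constant $c'\ge2$ such that $u\ge t^2/2$, and hence $f_k(u)\le e^{-t}$, whenever $t\ge\Lambda^{c'}$. This range of $t$ contributes a negligible amount. Since $f_k\le1$, the remaining $t$-integral is bounded by a power of $\Lambda$. The sum over $(j,s_j)$ and the integral of $\phi(Z_j)$ over $\alpha$ cost a factor of at most $m(\alpha_-)+2q\alpha_+\le2n$.

It remains to find a negligible factor in each atypical case.

- Conditions (T1) and (T2) on $(\xi,Z_{-j})$ fail with negligible Gaussian probability, so the Cauchy–Schwarz inequality applies. For (T2), use Bernstein's inequality and the fact that $\alpha$ times an excess is stochastically smaller than a standard exponential variable.
- If $j\in S$ and $|Z_j|>L$, then $\phi(Z_j)$ is negligible.
- If (T3) fails, then $f_k(u)$ is negligible.

The same argument shows that the total mass is at most polynomial in $n$. With $j$ omitted, it shows that an atypical state at a fixed $\alpha\in\mathcal I$ has negligible probability.

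*Step 2: consequences of typicality.* By (S.1) and (S.3), $t\sim\sqrt n$ and $R=u/t\sim\sqrt n$, uniformly over typical points. Moreover,
$$|g|_1\le\frac{2n/(L\alpha)+q(\alpha+L)}{t},\qquad |g_i|\le\frac{\alpha+L}{t}\ \ (i\in S),\qquad |g_i|\le\frac{L^2}{\alpha t}\ \ (i\notin S). \tag{S.7}$$
In particular, $|g|_1^2=o(n/L^2)$, $\max_i|g_i|=o(1)$, and $|g|_1\max_i|g_i|=O(L)$.

Apply (S.5), the fact following it, and the usual Gaussian and chi-squared tail bounds. For $C=A$, and at a knot also for $C=A\cup\{j\}$, the following hold except with negligible ${\rm P}_0$-probability:
$$\begin{gathered}\big||C|-m(\alpha)\big|\le2n^{2/3},\qquad |Q_C-\bar Q(\alpha)|\le\epsilon_nL^{-2},\qquad |d_C|_\infty\le L^2/n,\\ R\ge\sqrt n/2,\qquad \max_{i\notin S}|b_i|\le 2L^2/(\alpha_-\sqrt n).\end{gathered} \tag{S.8}$$
Here $\epsilon_n\to0$ is deterministic. By (S.6) and Hölder's inequality, the weight $\varpi|1-\zeta|$ keeps the exceptional mass negligible.

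*Step 3: the whole path.* Let $\mathcal E$ be the event that Lemma S1 holds and that (S.8) holds at all the counted knots in $\mathcal I$ and at the states at $\alpha_\pm$, when these exist. Then ${\rm P}(\mathcal E)\to1$.

On $\mathcal E$, the size cannot exceed $n/2$ while $\alpha\ge\alpha_-$, because the path would pass through a knot with $k=\lfloor n/2\rfloor$. The path reaches $\alpha_-$. Otherwise $R\le\lambda/\alpha_-\to0$ as $\lambda\to0$, and $y$ would lie in the span of at most $n/2$ columns.

Along a segment, $b$ is linear in $\lambda$, and $R$, $m$, $Q_C$ and the coordinates of $d_C$ are monotone. Also, $m$ varies by at most $4n^{2/3}$ over the part of a segment that lies in $\mathcal I$. Hence (S.8) holds throughout $\mathcal I$, with $\epsilon_n$ enlarged by $o(1)$. ∎

### S4. The expected number of departures

Let $h\to0$ solve
$$2nh^{7/2}\phi(h^{-1/2})=1. \tag{S.9}$$
Taking logarithms gives $1/h=2L-7\log L-\log(64\pi)+o(1)$. Define $\alpha[\tau]$ and $\delta$ by
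$$\bar Q(\alpha[\tau])=h+2h^2\tau,\qquad \delta=\frac{nh^2}{p\,\phi(\alpha[0])}.$$
We have $n/m=1+1/\bar Q$, and $\phi(\alpha)\sim\alpha\bar\Phi(\alpha)$ as $\alpha\to\infty$. Hence, uniformly for bounded $\tau$,
$$\begin{gathered}\frac{n}{m(\alpha[\tau])}=\frac n{k_n(\tau)}+o(1),\qquad \alpha[\tau]\sim\alpha_-,\qquad \phi(\alpha[\tau])\sim\phi(\alpha[0]),\\ -\frac{d\alpha[\tau]}{d\tau}\sim\delta\sim\frac{2h}{\alpha_-}.\end{gathered} \tag{S.10}$$
Let $D$ be the number of departures at levels $\alpha\ge\alpha[\tau]$.

**Lemma S4.** $\limsup{\rm E}(D1_{\mathcal E})\le e^\tau$.

*Proof.* By Section S3, it suffices to integrate $(\zeta-1)_+$ over typical knots with $Q_A\le\bar Q+\epsilon_nL^{-2}$.

First let $j\notin S$. Then $g_j=0$, and $\zeta\mid W_A\sim N(0,Q_A)$. Write $\Psi(Q)={\rm E}(\sqrt Q\,Z_0-1)_+$, with $Z_0$ standard normal. This function is increasing, and $\Psi(Q)\sim Q^{3/2}\phi(Q^{-1/2})$ as $Q\to0$.

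In Lemma S3(ii), the factor $\phi(Z_j)=\phi(\alpha)$ splits off. Apart from $|1-\zeta|$, what remains is the law (S.4) for the problem without column $j$, which has mass at most one. Since $2p\phi(\alpha)\,d\alpha=|dm|$ and $dm/d\bar Q\le n$, these covariates contribute at most
$$n\int_0^{h+2h^2\tau+o(h^2)}\Psi(Q)\,dQ\sim2nh^{7/2}\phi(h^{-1/2})e^\tau=e^\tau .$$

Now let $j\in S$. By (S.1), (S.5) and (S.7), the conditional mean of $\zeta$ is $O(1/L+1/\alpha)+o(1)=o(1)$. Its conditional variance is at most $\{1+o(1)\}/(2L)$. Hence the conditional expectation of $(\zeta-1)_+$ is at most $n^{-1+o(1)}$.

At typical knots, $a_A\le2$, $t\le2\sqrt n$ and $f_k(u)=O(n^{-1/2})$. The remaining mass is therefore at most a constant times
$$\int_0^{2\sqrt n}\!\!\int\phi(s_j\alpha-t\beta_j)\,d\alpha\,dt\le2\sqrt n .$$
These covariates contribute at most $qn^{-1/2+o(1)}$, which tends to zero by A2. ∎

In particular, $D=O_{\rm P}(1)$.

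### S5. Following the covariates that move slowly

Fix a finite grid $-T=\tau_0<\tau_1<\cdots$ ending at $\tau$. Write
$$\alpha_i=\alpha[\tau_i],\qquad e_i=e(\alpha_i),\qquad \Delta_i=\alpha_0-\alpha_i,\qquad t_i=\tau_i+T .$$
Let $w_0=w(\alpha_0)$ and $Q_0=Q(\alpha_0)$, and let $\Pi$ project onto $\{e_0,w_0\}^\perp$.

**Lemma S5.** *For $i\le l$,*
$$\begin{gathered}1-e_0'e_i=O_{\rm P}(h\delta^2),\qquad w_0'e_i=-Q_0\Delta_i+o_{\rm P}(h^2\delta),\\ e_i'\Pi e_l=h^2\delta^2\{t_i^2t_l-t_i^3/3+o_{\rm P}(1)\}.\end{gathered}$$

*Proof.* Work on $\mathcal E$. Take $\alpha[\tau]\le\tilde\alpha<\alpha\le\alpha_0$, and write $\tilde e=e(\tilde\alpha)$ and $\psi=1-e(\alpha)'\tilde e$. Proposition 1 gives $|e(\alpha)-\tilde e|=O(\sqrt h\,\delta)$, so $\psi=O(h\delta^2)$. This is the first claim.

Let $C$ be the active set at $\alpha$. Since $w=X_Cd_C-\alpha Qe$,
$$w(\alpha)'\tilde e=-(\alpha-\tilde\alpha)Q(\alpha)+\alpha Q(\alpha)\psi+\sum_{j\in C}d_{C,j}(x_j'\tilde e-\tilde\alpha s_j).$$
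The middle term is $O(h^3\delta)$. Only covariates that depart between the two levels contribute to the sum, so it has at most $D$ nonzero terms. Each has absolute value at most
$$(L^2/n)\{2\sqrt n\,|e(\alpha)-\tilde e|+\alpha-\tilde\alpha\}=O(L^2\delta/\sqrt n).$$
Thus $w(\alpha)'\tilde e=-(\alpha-\tilde\alpha)Q(\alpha)+o_{\rm P}(h^2\delta)$ uniformly, which gives the second claim. Integrating in $\alpha$ gives
$$1-e_i'e_l=\int_{\Delta_i}^{\Delta_l}(\Delta_l-x)\,Q(\alpha_0-x)\,dx+o_{\rm P}(h^2\delta^2).$$
Substitute into $e_i'\Pi e_l=e_i'e_l-(e_0'e_i)(e_0'e_l)-(w_0'e_i)(w_0'e_l)/Q_0$. The result is
$$\int_0^{\Delta_i}(\Delta_i+\Delta_l-2x)\{Q(\alpha_0-x)-Q_0\}\,dx+o_{\rm P}(h^2\delta^2).$$
By Proposition 1 and (S.10), $Q(\alpha_0-x)-Q_0=2h^2x/\delta+o(h^2)$ and $\Delta_i/\delta\to t_i$. The third claim follows. ∎

Let $\mathcal F$ be generated by $y$, $X_S$, the active set at $\alpha_0$, and its columns. It determines $e_0$ and $w_0$. Given $\mathcal F$, the inactive columns outside $S$ are independent standard Gaussian vectors conditioned on $|x_j'e_0|<\alpha_0$. Indeed, a solution that uses the other columns solves the full problem exactly when these constraints hold, up to null events.

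For these columns, put
$$s_j={\rm sign}(x_j'e_0),\qquad Y_j=\frac{|x_j'e_0|-\alpha_0}{h\delta},\qquad V_j=\frac{1-s_jx_j'w_0}{h}.$$
Fix $M>0$. Let $J$ consist of those $j$ for which $(Y_j,V_j)\in[-M,0)\times[-M,M]$. If the state at $\alpha_0$ does not exist, set $J=\emptyset$.

**Lemma S6.** *The points $(Y_j,V_j)$, $j\in J$, converge in distribution to a Poisson process on this rectangle with intensity $e^{v-T}\,dy\,dv$. Jointly with them,*
$$\frac{s_jx_j'e^{(j)}(\alpha_i)-\alpha_i}{h\delta}\ \xrightarrow{\ d\ }\ Y_j+t_iV_j+\sqrt2\int_0^{t_i}B_j(x)\,dx$$
*at all grid points, where the $B_j$ are independent standard Brownian motions, independent of the Poisson process.*

*Proof.* By A3, there are $p\{1+o_{\rm P}(1)\}$ conditionally independent columns, and the conditioning event has probability tending to one. Since $w_0\perp e_0$, the conditional intensity at $(y,v)$ is
$$\{1+o_{\rm P}(1)\}\,2p\,\phi(\alpha_0+h\delta y)\,h\delta\cdot\frac h{\sqrt{Q_0}}\,\phi\Big(\frac{1-hv}{\sqrt{Q_0}}\Big).$$
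Use $Q_0=h-2h^2T+o_{\rm P}(h^2)$, (S.9) and (S.10). The intensity converges to $e^{v-T}$ uniformly on the rectangle. This proves the first claim, and shows that $|J|=O_{\rm P}(1)$.

Let $\mathcal G$ be generated by $\mathcal F$ and the values $x_j'e_0$ and $x_j'w_0$ for all these columns. Given $\mathcal G$, the set $J$ is fixed, and the vectors $s_j\Pi x_j$ are independent standard Gaussian vectors in the range of $\Pi$. For $j\in J$,
$$s_jx_j=(\alpha_0+h\delta Y_j)e_0+(1-hV_j)w_0/Q_0+s_j\Pi x_j .$$
By Lemma S2 and (S.8), both $e^{(j)}(\alpha_i)$ and $e^{(J)}(\alpha_i)$ lie within $O_{\rm P}\{L^2/(\alpha_-\sqrt n)\}$ of $e_i$. By (S.1), this distance is $o_{\rm P}(h\delta)$ even after multiplication by $\alpha_0+h^{-1/2}$. Lemma S5 therefore gives
$$s_jx_j'e^{(j)}(\alpha_i)-\alpha_i=h\delta(Y_j+t_iV_j)+s_jx_j'\Pi e^{(j)}(\alpha_i)+o_{\rm P}(h\delta).$$

Given $\mathcal G$ and the other columns, $x_j'\Pi\{e^{(j)}(\alpha_i)-e^{(J)}(\alpha_i)\}$ is centered Gaussian with standard deviation $o_{\rm P}(h\delta)$. We may thus replace $e^{(j)}$ by $e^{(J)}$ on the right side.

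Given $\mathcal G$ and the columns outside $J$, the vectors $(s_jx_j'\Pi e^{(J)}(\alpha_i))_i$, $j\in J$, are independent and centered Gaussian. By Lemma S5, their covariances divided by $h^2\delta^2$ converge in probability to $t_i^2t_l-t_i^3/3$, for $i\le l$. This is the covariance of $\sqrt2\int B$. ∎

### S6. The limiting system

Let $\nu_T$ be the measure on paths
$$V(\theta)=v+\sqrt2B(\theta+T),\qquad Y(\theta)=y+\int_{-T}^\theta V,\qquad \theta\ge-T,$$
where $(y,v)$ has the measure $e^{v-T}dy\,dv$ on $\mathbb R^2$. Let $N$ be the number of zeros of $Y$ in $(-T,\tau]$. By Sard's theorem applied to $y$, these zeros are almost everywhere simple and finite in number.

**Lemma S7.** *As $T\to\infty$,*
$$\int_{y<0}\lfloor N/2\rfloor\,d\nu_T\to e^\tau,\qquad \nu_T(y<0,\ N\ge\ell)\to\mu_\ell e^\tau\quad(\ell\ge2).$$

*Proof.* The variable $V(\theta)$ has the measure $e^{v+\theta}dv$. By the area formula in $y$, downward crossings of zero at time $\theta$ with speed $z$ have intensity $ze^{-z+\theta}\,dz\,d\theta$.

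Given such a crossing, the future is the same diffusion started at $(0,-z)$. By the Cameron–Martin formula, the past is independent of the future and satisfies $V(\theta-x)=-z+2x+\sqrt2\tilde B(x)$, for a Brownian motion $\tilde B$. Hence the conditional probability that $Y(-T)<0$ tends to one as $T\to\infty$.

If $y<0$, the number of downward crossings that are followed by at least $\ell$ further zeros by time $\tau$ is $\lfloor(N-\ell)/2\rfloor_+$. Let $H_\ell$ be the $\ell$th positive zero of the diffusion started at $(0,-z)$, with $H_0=0$. Dominated convergence gives
$$\int_{y<0}\lfloor(N-\ell)/2\rfloor_+\,d\nu_T\to\rho_\ell e^\tau,\qquad \rho_\ell=\int_0^\infty ze^{-z}\,{\rm E}_ze^{-H_\ell}\,dz. \tag{S.11}$$
Since $\rho_0=1$, the first claim follows. By subtraction, the second limit is $(\rho_{\ell-2}-\rho_\ell)e^\tau$.

To evaluate $\rho_\ell$, we use the formula of McKean (1963) for $\ell=1$, extended to all $\ell\ge1$ by Lachal (1997). For a velocity with variance $2$ per unit time, it reads
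$${\rm E}_z\{e^{-H_\ell};|V(H_\ell)|\in dz'\}=\frac{2\,dz'}{\pi^2z}\int_0^\infty\frac{K_{i\gamma}(2z)K_{i\gamma}(2z')\,\gamma\sinh\pi\gamma}{\{2\cosh(\pi\gamma/3)\}^\ell}\,d\gamma,$$
where $K_{i\gamma}$ is the modified Bessel function. We integrate in $z$ and $z'$ using
$$\int_0^\infty e^{-2z\cos\omega}K_{i\gamma}(2z)\,dz=\frac{\pi\sinh\omega\gamma}{2\sin\omega\,\sinh\pi\gamma},$$
with $\omega=\pi/3$ and $\omega=\pi/2$, respectively. Fubini's theorem applies because $|K_{i\gamma}(x)|\le e^{-\omega\gamma}K_0(x\cos\omega)$ for $0\le\omega<\pi/2$. With $x=\pi\gamma/6$, we obtain
$$\rho_\ell=\frac{6\sqrt3}{\pi^2}\int_0^\infty\frac{x\sinh2x}{\cosh3x\,(2\cosh2x)^\ell}\,dx .$$
This also holds for $\ell=0$, where the integral equals $\sqrt3\pi^2/18$. Finally,
$$\sinh2x\,(4\cosh^22x-1)=2\sinh3x\cosh3x,$$
so $\rho_{\ell-2}-\rho_\ell=\mu_\ell$. ∎

The values in Section 3.1 follow by differentiating $\int_0^\infty\cosh(cx)\cosh^{-\ell}(2x)\,dx$ at $c=3$. For $\ell=2,3,4$, this integral equals, respectively,
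$$\frac{\pi c}{8\sin(\pi c/4)},\qquad \frac{\pi(4-c^2)}{32\cos(\pi c/4)},\qquad \frac{\pi c(16-c^2)}{192\sin(\pi c/4)} .$$

### S7. Proofs of Theorems 1 and 2 and Corollary 1

First stop the path at $\alpha[\tau]$. Let $N_j$ be the number of switches of covariate $j$, so that $D=\sum_j\lfloor N_j/2\rfloor$. For $j\in J$, let $\tilde N_j$ be the number of changes of status seen on the grid. Set $\tilde N_j=0$ for the other covariates, and let $\tilde D=\sum_j\lfloor\tilde N_j/2\rfloor$.

We have $\tilde N_j\le N_j$, and the two numbers have the same parity when $j\in J$. Hence $\tilde D\le D$. When $\tilde D=D$, the two arrays have the same number of entries equal to $\ell$, for every $\ell\ge2$.

The limits in Lemma S6 are almost surely nonzero. By Lemma S2, the collection $(\tilde N_j)_{j\in J}$ therefore converges to the grid sign-change counts of a Poisson process of paths. Its intensity is $\nu_T$, restricted to $(y,v)\in[-M,0)\times[-M,M]$. Let $\tilde D_\infty$ denote the corresponding limit of $\tilde D$. Lemma S4 and Fatou's lemma give
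$$\limsup{\rm P}(D\ne\tilde D)\le\limsup{\rm E}\{(D-\tilde D)1_{\mathcal E}\}\le e^\tau-{\rm E}\tilde D_\infty .$$

Now refine the grid, let $M\to\infty$, and then let $T\to\infty$. By monotone convergence and Lemma S7, ${\rm E}\tilde D_\infty\to e^\tau$. Likewise, the mean number of limiting paths with at least $\ell$ sign changes tends to $\mu_\ell e^\tau$. Counts of a Poisson process on disjoint sets are independent. This proves both assertions of Theorem 1 for the path stopped at $\alpha[\tau]$.

Fix $\epsilon>0$. By Proposition 1 and (S.10), with probability tending to one, the size first exceeds $k_n(\tau)$ between the levels $\alpha[\tau-\epsilon]$ and $\alpha[\tau+\epsilon]$. The number of covariates with at least $\ell$ switches is nondecreasing along the path. Its limit laws at these two levels are Poisson with means $\mu_\ell e^{\tau\pm\epsilon}$. The probability that it changes between them is therefore $O(\epsilon)+o(1)$. Letting $\epsilon\to0$ proves Theorem 1.

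The event $\{K>k_n(\tau)\}$ says that no covariate has two switches when the size first exceeds $k_n(\tau)$. Theorem 2 follows from the case $\ell=2$.

Part (i) of Corollary 1 follows from Theorem 2 and the agreement of the lasso with LAR before the first departure. For (ii), the first covariate to leave cannot be the one that entered last, because that coefficient starts from zero and is linear on the current segment. The model after the first departure is therefore not an initial segment of the EO. The remaining assertion follows from Theorem 1 by letting $\tau\to\infty$, since $\mu_\ell>0$. ∎
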